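# Exact Self-Normalization with Nearly Oracle Power from a Functional Limit Theorem Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized tests require only a functional limit theorem, but their construction relies on an invariance that cancels the nuisance parameters. It is shown that no invariance is needed. Under a mild non-degeneracy assumption, all oracle $p$-values can be approximated by exactly pivotal, almost surely continuous functionals if and only if the null law can be estimated uniformly by such continuous functionals of one limit path. For compact families of null laws, this just means that the path determines its law. Under this condition, the uniform distance from an almost surely continuous $p$-value to the set of exact pivots equals its size distortion. As an application, a CUSUM test without a bandwidth is obtained for Hilbert space valued time series with an arbitrary time-varying long-run covariance. It has asymptotic level exactly $\alpha$ and is consistent against abrupt and gradual changes. On a prescribed bounded set of local alternatives, it matches the oracle test up to a prescribed tolerance. For compact ranges of the parameters, a second test is exact simultaneously under time-varying scale, long memory and infinite variance. These are existence results. For real-valued series with long-run variance bounded above and below, an explicit recursion is given.

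## 1 Introduction

Whether the mean of a time series is constant is a basic question wherever data are recorded over time. In the additive model
$$X_{i,n}=\mu(i/n)+e_{i,n},\qquad i=1,\dots,n,$$
with centered errors and a piecewise continuous function $\mu$, it leads to the hypotheses
$$H_0:\ \mu\text{ is constant}\qquad\text{vs.}\qquad H_1:\ \mu\text{ is not almost everywhere constant}.$$
Let $S_n$ be the linear interpolation of $S_n(k/n)=n^{-1}\sum_{i\le k}X_{i,n}$. The usual tests are based on the CUSUM process
$$C_n(t)=\sqrt n\,\big(S_n(t)-tS_n(1)\big).$$

For stationary, weakly dependent errors, the null limit of $C_n$ is an unknown multiple of a Brownian bridge. Self-normalization removes the multiple by forming a ratio (Kiefer et al., 2000; Lobato, 2001; Shao and Zhang, 2010; see Shao, 2015, for a review). The resulting statistic is one fixed functional of $C_n$. It contains no bandwidth, and it is valid whenever the functional limit theorem holds, however slow the convergence.

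Outside this setting, the nuisance parameter is not a factor. Under local stationarity, the partial sums converge to $\int_0^t\sigma\,\mathrm dB$ for an unknown function $\sigma$, and the classical ratios are not pivotal (Zhou, 2013; Casini, 2021). Under long memory or heavy tails, their limits depend on the Hurst index or on the stable law (Shao, 2011; Logan et al., 1973). The standard remedies are the bootstrap and subsampling (Zhou, 2013; Bai et al., 2016). Both bring back a block length, and with it assumptions beyond the limit theorem.

Several recent papers address this problem for locally stationary errors. Heinrichs (2025) observes that no scalar normalizer can remove $\sigma$ from the partial sum process. He extracts asymptotically independent copies of the noise from short blocks. His test of $H_0$ uses a block length and is proved to be exact for constant $\sigma$. Heinrichs and Mies (2026) allow an arbitrary variance profile for real-valued series, using functionals that are invariant under changes of the clock. Their test is calibrated by an upper bound, so that its level is at most $\alpha$, and they note that it is inconsistent against smooth changes. For functional data, Heinrichs and Rodríguez (2026) self-normalize one projection with constant long-run variance, and use a block bootstrap otherwise. Tests based on a fixed number of blocks rely on yet another invariance, namely sign symmetry (Ibragimov and Müller, 2010; Canay et al., 2017).

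In the following, we ask when a limit theorem alone permits a test that is exact and nearly as powerful as the *oracle* test, which knows the null law. The construction of Heinrichs (2025) suggests an answer: the fine structure of a single path should reveal its law. Under a mild non-degeneracy assumption, Theorem 6 shows that a uniform version of this property is necessary and sufficient for such tests to exist for all statistics. The main step is Theorem 5. It turns an approximately uniform $p$-value into an exactly uniform one, and changes its value on *every* data set by at most its size distortion plus an arbitrarily small amount.

The proof iterates Beran's (1988) prepivoting infinitely often and looks at a finer scale of the path in each round; see Hall and Martin (1988) for bootstrap iteration. Correcting a residual bias with more and more data is the idea behind the Bernoulli factory of Keane and O'Brien (1994). Choosing the precision from the data goes back to Stein (1945). Tests that are valid under weak convergence alone were studied by Müller (2011), and Müller (2007) showed that this assumption does not allow consistent estimation of the long-run variance. Exact pivots for finitely many null laws, without a continuity requirement, are studied by Zhang et al. (2024). Our contribution is that exactness for infinite families, continuity and nearly oracle behavior can be achieved together, along with the characterization of when this is possible.

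Section 2 contains the general results, which are applied to change detection in Section 3. Section 4 concludes, and the proofs are given in Section 5. We write $\rightsquigarrow$ for weak convergence, $Pf=\int f\,\mathrm dP$, $\vartheta(u)=\min\{1,\max\{0,u\}\}$ and $\omega(u)=\operatorname{dist}(u,\mathbb Z)$.

## 2 Pivots for Self-Averaging Limits

Let $(\mathbb S,d)$ be a Polish space of paths. Let $\mathcal P$ be the family of laws on $\mathbb S$ that can occur as limits under the null hypothesis, equipped with the weak topology.

**Definition 1.** A Borel map on $\mathbb S$ is *regular* if it is $P$-almost surely continuous for every $P\in\mathcal P$. The *distortion* of a regular $V:\mathbb S\to[0,1]$ is
$$\Delta(V)=\sup_{P\in\mathcal P}\ \sup_{u\in[0,1]}|P(V\le u)-u|.$$
A *pivot* is a regular $U:\mathbb S\to[0,1]$ with $\Delta(U)=0$.

If $U$ is a pivot and $Y_n\rightsquigarrow P\in\mathcal P$, then $U(Y_n)$ is asymptotically uniform. Hence, rejecting whenever $U(Y_n)\le\alpha$ gives asymptotic level exactly $\alpha$.

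**Definition 2.** The family $\mathcal P$ is *self-averaging* if, for every bounded continuous $f:\mathbb S\to\mathbb R$ and $\eta>0$, there is a regular $\hat f$ such that $P(|\hat f-Pf|>\eta)\le\eta$ for all $P\in\mathcal P$.

**Assumption 3.** Every $P\in\mathcal P$ is the law of $\gamma(\xi,\Xi)$. Here $\gamma$ is a Borel map, $\Xi$ is a random element of a Polish space, and $\xi$ is a real random variable with a conditional Lebesgue density given $\Xi$. Almost surely, the curve $\gamma(\cdot)=\gamma(\cdot,\Xi)$ is locally Lipschitz and satisfies
$$\limsup_{s\to t}\frac{d(\gamma(s),\gamma(t))}{|s-t|}>0\qquad\text{for almost every }t.$$

**Remark 4.** Assumption 3 only asks each law to be spread out in one direction, with no uniformity over $\mathcal P$. It holds for every non-zero centered Gaussian element of a separable Banach space. Indeed, such an element can be written as $\xi h+\Xi$, with $h\ne0$ and a normal variable $\xi$ independent of $\Xi$.

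**Theorem 5.** *Let Assumption 3 be satisfied and let $\mathcal P$ be self-averaging. Then, for every regular $V:\mathbb S\to[0,1]$,*
$$\inf_{U\text{ pivot}}\ \sup_{x\in\mathbb S}|U(x)-V(x)|=\Delta(V).$$

The supremum extends over all paths, so the correction is equally small under every alternative.

For the characterization, let $Q$ be an atomless law on a Polish space $(\mathbb T,d_{\mathbb T})$. An *oracle* is a family of Borel maps $\psi_P:\mathbb S\to\mathbb T$ with two properties. For $Y\sim P$, the variable $\psi_P(Y)$ has law $Q$, and the law of $(Y,\psi_P(Y))$ is a continuous function of $P$. A *test statistic* is a regular $T:\mathbb S\to\mathbb R$ whose distribution function $F_P$ is continuous for every $P\in\mathcal P$.

**Theorem 6.** *Under Assumption 3, the following statements are equivalent.*

*(a) $\mathcal P$ is self-averaging.*

*(b) For every oracle and $\varepsilon>0$, there is a regular $\Psi:\mathbb S\to\mathbb T$ that has law $Q$ under every $P\in\mathcal P$ and satisfies $\sup_PP(d_{\mathbb T}(\Psi,\psi_P)>\varepsilon)\le\varepsilon$.*

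*(c) For every test statistic $T$ and $\varepsilon>0$, there is a pivot $U$ with $\sup_PP(|U-F_P(T)|>\varepsilon)\le\varepsilon$.*

*(d) For every test statistic $T$ and $\varepsilon>0$, there are Borel maps $U_n:\mathbb S\to[0,1]$ such that, whenever $Y_n\rightsquigarrow P\in\mathcal P$, the sequence $U_n(Y_n)$ is asymptotically uniform and*
$$\limsup_{n\to\infty}\mathbb P\big(|U_n(Y_n)-F_P(T(Y_n))|>\varepsilon\big)\le\varepsilon .$$

*They imply that the members of $\mathcal P$ are mutually singular. If $\mathcal P$ is compact, they are equivalent to:*

*(e) There is a Borel map $\pi$ from $\mathbb S$ to the laws on $\mathbb S$ such that $P(\pi=P)=1$ for every $P\in\mathcal P$.*

Statement (d) admits procedures with bandwidths. Thus, the necessity of (a) does not come from restricting attention to fixed functionals.

The proofs rest on two lemmas. The first replaces an unknown parameter by an estimate, without any compactness. The second removes ties without external randomization.

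For the first lemma, let $\mathcal R$ be a family of laws on $\mathbb S$, and let regularity refer to $\mathcal R$. Each $R\in\mathcal R$ carries a parameter $\theta(R)$ in a subset $\Theta$ of a separable metric space $(\mathbb M,\rho)$. We call $\theta$ *uniformly estimable* if, for every $\eta>0$, some regular $\hat\theta:\mathbb S\to\mathbb M$ satisfies $\sup_RR(\rho(\hat\theta,\theta(R))>\eta)\le\eta$.

**Lemma 7.** *Let $\theta$ be uniformly estimable. Let $f_\theta:\mathbb S\to[0,1]$, $\theta\in\Theta$, be regular maps such that $\theta\mapsto f_\theta$ is continuous in the supremum norm. Then, for every $\eta>0$, there is a regular $f$ with $\inf_\theta f_\theta\le f\le\sup_\theta f_\theta$ everywhere and*
$$\sup_{R\in\mathcal R}R\big(|f-f_{\theta(R)}|>\eta\big)\le\eta .$$

**Lemma 8.** *Let Assumption 3 be satisfied. For every regular $V:\mathbb S\to\mathbb R$ and $\eta>0$, there is a test statistic $V'$ with $|V'-V|\le\eta$ everywhere.*

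**Remark 9.** Condition (a) fails in some familiar models. Near-integrated errors lead to integrated Ornstein–Uhlenbeck processes, whose laws for different rates of mean reversion are equivalent. Likewise, the sum of a Brownian motion and an independent fractional Brownian motion with Hurst index above $3/4$ is equivalent in law to a Brownian motion (Cheridito, 2001). If $\mathcal P$ contains two distinct equivalent laws, then (d) fails for some $T$ and $\varepsilon$.

## 3 Tests for Abrupt and Gradual Changes

Let the observations take values in a separable Hilbert space $\mathbb H$. Write $\|x\|_\infty=\sup_t\|x(t)\|$ for $x\in C([0,1],\mathbb H)$. Let $E_n$ be the linear interpolation of $E_n(k/n)=\sum_{i\le k}e_{i,n}$.

**Assumption 10.** It holds that $n^{-1/2}E_n\rightsquigarrow G$ in $C([0,1],\mathbb H)$, where $G$ is a centered Gaussian process with independent increments and $\tau=\mathbb E\|G(1)\|^2>0$.

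Sufficient conditions for locally stationary errors are given by Heinrichs (2025) and by Heinrichs and Rodríguez (2026, Theorem 7). Assumption 10 itself requires neither local stationarity nor a rate. The local long-run covariance may jump, vanish on intervals, or fail to exist.

Let $P$ be the law of $Y(t)=G(t)-tG(1)$. The oracle $p$-value of the CUSUM test is
$$p_P(x)=P\{y:\|y\|_\infty>\|x\|_\infty\}.$$

**Theorem 11.** *For every $\varepsilon\in(0,1)$ and $L>0$, there is a Borel map $U:C([0,1],\mathbb H)\to[0,1]$, not depending on $n$ or $G$, such that the following holds whenever Assumption 10 is satisfied.*

1. *Under $H_0$, $\mathbb P(U(C_n)\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*
2. *If $\mu=\mu_0+n^{-1/2}\nu$, with $\mu_0$ constant, $\nu$ piecewise continuous and $\int_0^1\|\nu\|\le L\sqrt\tau$, then*
$$\limsup_{n\to\infty}\mathbb P\big(|U(C_n)-p_P(C_n)|>\varepsilon\big)\le\varepsilon .$$
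3. *Under every fixed alternative in $H_1$, $\mathbb P(U(C_n)\le\alpha)\to1$ for every $\alpha\ge\varepsilon$.*

By part 2, the local power at level $\alpha$ is at least the oracle power at level $\alpha-\varepsilon$, minus $\varepsilon$. The constants $\varepsilon$ and $L$ have no effect on the asymptotic level.

**Remark 12.** Two restrictions cannot be removed, already for $\mathbb H=\mathbb R$.

1. No pivot equals the oracle almost surely. The laws $P_1$ and $P_2$ belonging to $G=B$ and $G=2B$ have the same support. Such a pivot would therefore equal both $p_{P_1}(x)$ and $p_{P_2}(x)$ at each of its continuity points $x$ in this support. These values differ for $x\neq0$.
2. The map $U$ is not scale invariant, and no sequence of scale invariant tests has properties 1 and 3. To see this, let $\mu^{(k)}$ be symmetric random functions, each taking finitely many non-constant continuous values, with $\int_0^\cdot\mu^{(k)}\rightsquigarrow B$. Let $\mu=0$ and $e_{i,n}=n^{-1/2}(\mu^{(k)}(i/n)+\zeta_i)$, for independent standard normal $\zeta_i$. By scale invariance and consistency, the rejection probability tends to one for every fixed $k$. It still does if $k=k_n\to\infty$ slowly enough, and then Assumption 10 holds with $G=B$.

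### 3.1 From the CUSUM Process to a Brownian Bridge

Although no scalar removes $\sigma$ from the whole process, a non-linear map does. Let $\mathbb H=\mathbb R$ and $G=\int_0^\cdot\sigma\,\mathrm dB$, with $\sigma$ positive and Lipschitz. Put $I(t)=\int_0^t\sigma^{-2}$ and $M_x(t)=\int_0^t\sigma^{-2}\,\mathrm dx$, where the latter is defined by partial integration. The weighted least squares CUSUM process $\psi_\sigma(x)$ is given by
$$\psi_\sigma(x)\Big(\frac{I(t)}{I(1)}\Big)=\frac1{\sqrt{I(1)}}\Big(M_x(t)-\frac{I(t)}{I(1)}M_x(1)\Big).$$

**Corollary 13.** *For every $\varepsilon\in(0,1)$ and $L\ge1$, there is a Borel map $\Psi:C[0,1]\to C[0,1]$ with the following property. Let Assumption 10 hold with $G$ as above and $\sup\sigma+\operatorname{Lip}(\sigma)\le L\inf\sigma$. Then $\Psi(C_n)$ converges weakly to a standard Brownian bridge under $H_0$. Moreover,*
$$\limsup_{n\to\infty}\mathbb P\big(\|\Psi(C_n)-\psi_\sigma(C_n)\|_\infty>\varepsilon\big)\le\varepsilon$$
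*whenever $\mu=\mu_0+n^{-1/2}\nu$, with $\nu$ piecewise continuous and $\int_0^1\nu^2/\sigma^2\le L$.*

Consequently, any continuous change point statistic can be applied to $\Psi(C_n)$ with its classical critical values.

### 3.2 Long Memory and Heavy Tails

The general results require neither Gaussianity nor symmetry. Fix $L\ge1$, $\bar H\in[1/2,1)$ and $q_0\in(1,2]$, and let $\mathbb H=\mathbb R$.

**Assumption 14.** For some constants $a_n>0$, it holds that $a_n^{-1}(E_n,E_n(1))\rightsquigarrow(G,G(1))$ in $L^2[0,1]\times\mathbb R$. Here $G=\int_0^\cdot\sigma\,\mathrm dZ$, with $L^{-1}\le\sigma\le L$ and $\operatorname{Lip}(\sigma)\le L$, and $Z$ is either

- a standard fractional Brownian motion with index $H\in[1/2,\bar H]$, or
- a centered stable Lévy process with unit scale, index $q\in[q_0,2]$ and skewness $\beta\in[-1,1]$.

Convergence of the partial sums in the $J_1$ or $M_1$ topology is sufficient. The oracle knows $a_n$, $\sigma$ and the law of $Z$. Its $p$-value is $p_n=1-F(\sqrt n\,a_n^{-1}\|C_n\|_2)$, where $F$ is the distribution function of $\|Y\|_2$.

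**Theorem 15.** *For every $\varepsilon>0$, there is a Borel map $U$ from the unit sphere of $L^2[0,1]$ to $[0,1]$, depending only on $\varepsilon,L,\bar H$ and $q_0$, such that the following holds under Assumption 14. Under $H_0$, $U(C_n/\|C_n\|_2)$ is asymptotically uniform. If $\mu=\mu_0+n^{-1}a_n\nu$, with $\nu$ piecewise continuous and $|\nu|\le L$, then*
$$\limsup_{n\to\infty}\mathbb P\big(|U(C_n/\|C_n\|_2)-p_n|>\varepsilon\big)\le\varepsilon .$$

This test is scale invariant. It requires knowledge of neither the rate $a_n$ nor the type of the limit.

### 3.3 An Explicit Recursion

Let $\mathbb S=C[0,1]$, and let $\mathcal P_L$ consist of the laws of $Y$ for $G=\int_0^\cdot\sigma\,\mathrm dB$, with $\sigma$ measurable and $L^{-1}\le\sigma^2\le L$. For this family, the correction can be written down.

Split $[0,1]$ into $N$ intervals of equal length. On the $j$-th interval, let $\hat\sigma_N^2(x)$ be the point of $[L^{-1},L]$ closest to
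$$N\sum_{i=(j-1)N+1}^{jN}\Big(x\big(\tfrac i{N^2}\big)-x\big(\tfrac{i-1}{N^2}\big)\Big)^2.$$
Let $K_N(x)\in\mathcal P_L$ be the law with this variance profile, and let $\xi_N(x)=2\omega(Nx(1/2))$. Given $\delta_0>0$ and an initial $p$-value $U_0$, put $\delta_k=\delta_{k-1}^{13}$, $N_k=\lceil\delta_k^{-7}\rceil$ and
$$U_k(x)=\int\vartheta\Big(\frac{U_{k-1}(x)-U_{k-1}(y)}{\delta_{k-1}}+\xi_{N_k}(x)\Big)\,K_{N_k}(x)(\mathrm dy).\tag{1}$$
Thus, $U_k$ is a smoothed bootstrap rank of $U_{k-1}$, in which $\xi_{N_k}$ breaks ties.

**Theorem 16.** *Let $U_0:C[0,1]\to[0,1]$ be Lipschitz, and let $\delta_0$ be sufficiently small, depending on $L$ and $\operatorname{Lip}(U_0)$. Then $U_k$ converges uniformly to a pivot $U$ for $\mathcal P_L$, and $|U-U_0|\le\Delta(U_0)+3\delta_0$. The limit is Hölder continuous with a universal exponent $\gamma_0>0$. In particular, if the law of $C_n$ has Prokhorov distance $r_n$ from some $P\in\mathcal P_L$, then*
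$$\sup_{\alpha\in[0,1]}|\mathbb P(U(C_n)\le\alpha)-\alpha|\le Cr_n^{\gamma_0},$$
*where $C$ depends only on $\delta_0$.*

The proof yields $\gamma_0=1/1690$. This shows that a polynomial rate in the limit theorem gives a polynomial size error, but it is not a useful bound for realistic sample sizes.

## 4 Conclusion

Exact self-normalization does not depend on the factorization of a nuisance parameter. Under Assumption 3, it is available with arbitrarily small loss against every oracle precisely when the family of limits is self-averaging. This includes all Gaussian limits with independent increments in a Hilbert space, and compact families with long memory and heavy tails.

The results describe what is possible asymptotically. The functionals are not proposed as practical algorithms, and their finite sample performance has not been studied. Two questions remain open. One is the best modulus of continuity of a pivot within a given distance of the oracle. The other is the power attainable by exact tests when only a part of the nuisance parameter is determined by the path, as in Remark 9.

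## 5 Proofs

### 5.1 Auxiliary Results

We repeatedly use the following fact. For a test statistic $T$, the map $P\mapsto F_P$ is continuous in the supremum norm. This follows from the continuous mapping theorem and Pólya's theorem.

**Proposition 17.** *Let $\mathcal K$ be a compact set of laws on $\mathbb S\times[0,1]$, all concentrated on the graph of the same Borel function. For every $\eta>0$, there is a continuous $g:\mathbb S\to[0,1]$ with $\int|g(x)-v|\,K(\mathrm dx,\mathrm dv)\le\eta$ for all $K\in\mathcal K$.*

**Proof.** For a probability measure $\Pi$ on $\mathcal K$, let $J(g,\Pi)$ be the $\Pi$-average of this integral. The function $J$ is convex in $g$. It is affine and continuous in $\Pi$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), $\inf_g\max_\Pi J=\max_\Pi\inf_gJ$. The right-hand side is zero, because each mixture is concentrated on the graph and continuous functions are dense in $L^1$. ∎

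The next statement is the standard coding from the proof of Skorokhod's representation theorem.

**Proposition 18.** *For an atomless law $Q$ on a Polish space $\mathbb T$, there are Borel maps $\phi:\mathbb T\to[0,1]$ and $\phi^*:[0,1]\to\mathbb T$ with the following properties. The map $\phi$ is $Q$-almost surely continuous and uniform under $Q$. The map $\phi^*$ is continuous almost everywhere, and $\phi^*\circ\phi$ is the identity $Q$-almost surely.*

**Proof.** Choose nested countable partitions of $\mathbb T$ into $Q$-continuity sets of diameter at most $1/k$, and discard the null cells. Assign to the cells nested intervals that partition $[0,1)$ and whose lengths equal the masses of the cells.

Let $\phi(y)$ be the common point of the closures of the intervals assigned to the cells containing $y$. It is unique since $Q$ is atomless. Similarly, let $\phi^*(u)$ be the common point of the closures of the cells assigned to the intervals containing $u$.

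By construction, $\phi$ is uniform. The two maps are continuous off the boundaries of the cells and of the intervals, respectively. Finally, $\phi^*(\phi(y))=y$ unless $\phi(y)$ is an endpoint of an interval. ∎

### 5.2 Proof of Lemma 7

We increase the precision until the estimate lies in a region where $f_\theta$ is nearly constant. The stopping rule is smoothed to preserve continuity.

Let $r_k=2^{-k}$, and choose regular $\hat\theta_k$ with $\sup_RR(\rho(\hat\theta_k,\theta(R))>r_k)\le\eta r_k$. Let $(z_l)$ be dense in $\Theta$. Call $(k,l)$ *admissible* if $\|f_\theta-f_{z_l}\|_\infty\le\eta$ for all $\theta\in\Theta$ with $\rho(\theta,z_l)\le5r_k$. Enumerate the admissible pairs as $(k_j,l_j)$, and define
$$\chi_j=\vartheta\Big(4-\frac{\rho(\hat\theta_{k_j},z_{l_j})}{r_{k_j}}\Big),\qquad w_j=\chi_j\prod_{i<j}(1-\chi_i),$$
$$f=\sum_jw_jf_{z_{l_j}}+\Big(1-\sum_jw_j\Big)f_{z_1}.$$
Since $w_j\ge0$ and $\sum_jw_j\le1$, the pointwise bounds on $f$ hold.

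Fix $R$ and write $\theta=\theta(R)$. Almost every $x$ is a continuity point of all $\hat\theta_k$ and all $f_{z_l}$. By the Borel–Cantelli lemma, it also satisfies $\rho(\hat\theta_k(x),\theta)\le r_k$ for all large $k$.

For such an $x$ and large $k$, choose $l$ with $\rho(z_l,\theta)\le r_k$. The pair $(k,l)$ is admissible by continuity at $\theta$, and $\rho(\hat\theta_k(x),z_l)\le2r_k$. Hence, the corresponding $\chi_j$ equals one in a neighborhood of $x$. There, all later weights vanish and $\sum_jw_j=1$. Thus $f$ is continuous at $x$.

With probability at least $1-\eta$, we have $\rho(\hat\theta_k,\theta)\le r_k$ for all $k$. On this event, $w_j>0$ implies $\rho(\theta,z_{l_j})\le5r_{k_j}$. By admissibility, $|f-f_\theta|\le\eta$ almost surely on this event. ∎

### 5.3 Proof of Lemma 8

We first make $V$ locally Lipschitz. Then we add a lacunary series of Takagi–Weierstrass type, which is too rough to be cancelled on a set of positive measure.

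Let $O$ be the union of all open sets on which $V$ oscillates by less than $\eta/2$. Then $P(O)=1$ for all $P\in\mathcal P$. A locally finite, locally Lipschitz partition of unity subordinate to these sets gives a locally Lipschitz $g:O\to\mathbb R$ with $|g-V|\le\eta/2$. Put $g=V$ outside $O$.

Let $(x_j)$ be dense in $\mathbb S$, let $d_j=d(\cdot,x_j)$, and let the sequence $j(k)$ take every value infinitely often. With $c_k=2^{-k^2}$ and $M_k=2^{k^3}$, define
$$V'=g+\eta\sum_{k\ge1}c_k\,\omega(M_kd_{j(k)}).$$
Then $|V'-V|\le\eta$, and $V'$ is continuous on $O$. By conditioning on $\Xi$, it remains to show that
$$A=\{t:\gamma(t)\in O,\ V'(\gamma(t))=v\}$$
is a Lebesgue null set, for every $v$ and every curve $\gamma$ as in Assumption 3.

The function $D=\sup_j|(d_j\circ\gamma)'|$ is locally bounded, and
$$d(\gamma(s),\gamma(t))=\sup_j|d_j(\gamma(s))-d_j(\gamma(t))|\le\Big|\int_s^tD\Big|.$$
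By Lebesgue's differentiation theorem and Assumption 3, $D>0$ almost everywhere. If $A$ is not null, it therefore contains a density point $t$ at which $\lambda=(d_j\circ\gamma)'(t)\ne0$ for some $j$.

Let $k\to\infty$ along the indices with $j(k)=j$, and move from $t$ to $t+s/M_k$, for $s\in[0,1]$. The function $g$ and the first $k-1$ summands change by $O(kM_{k-1}/M_k)=o(c_k)$. The summands after the $k$-th contribute $o(c_k)$. With $u_k=M_kd_j(\gamma(t))$, the relation $t+s/M_k\in A$ thus implies
$$|\omega(u_k+\lambda s)-\omega(u_k)|=o(1),$$
uniformly in $s$. Since $\omega$ is periodic and piecewise linear with slopes $\pm1$, the set of such $s$ has measure tending to zero. As $t$ is a density point, this measure must tend to one, which is a contradiction. ∎

### 5.4 Proofs of Theorems 5 and 6

Let $g_1,g_2,\dots:\mathbb S\to[0,1]$ be continuous functions that determine weak convergence. The map $\theta(P)=(Pg_i)_{i\ge1}$ embeds $\mathcal P$ homeomorphically in $[0,1]^{\mathbb N}$. If $\mathcal P$ is self-averaging, this parameter is uniformly estimable in the product metric. Lemma 7 then applies with $P$ itself as the parameter.

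**Proof of Theorem 5.** If $U$ is a pivot and $|U-V|\le r$, then $u-r\le P(V\le u)\le u+r$. Hence, the infimum is at least $\Delta(V)$.

For the converse, fix $\eta>0$ and take $V'$ from Lemma 8, with distribution functions $F_P$. The maps $f_P=F_P(V')$ are regular and depend continuously on $P$ in the supremum norm. Moreover, $f_P$ is uniform under $P$. For every $x\in\mathbb S$,
$$P\big(V\le V(x)-2\eta\big)\le f_P(x)\le P\big(V\le V(x)+2\eta\big),$$
so that $|f_P-V|\le\Delta(V)+2\eta$ everywhere, for every $P$. Lemma 7 now yields a regular $V^+:\mathbb S\to[0,1]$ with
$$\|V^+-V\|_\infty\le\Delta(V)+2\eta,\qquad\Delta(V^+)\le2\eta.\tag{2}$$

Start from $V_0=V$, and obtain $V_k$ from $V_{k-1}$ by (2) with $\eta_k=2^{-k-2}\varepsilon$. Then
$$\sum_{k\ge1}\|V_k-V_{k-1}\|_\infty\le\Delta(V)+4\sum_{k\ge1}\eta_k=\Delta(V)+\varepsilon .$$
Hence, $V_k$ converges uniformly to some $U$ with $\|U-V\|_\infty\le\Delta(V)+\varepsilon$. The limit is continuous wherever all $V_k$ are, so it is regular. Since $\Delta(V_k)\to0$, it is a pivot. ∎

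**Proof of Theorem 6.** *(a) ⇒ (b).* First let $Q$ be uniform on $\mathbb T=[0,1]$. For each $P_0$, there is a continuous $h:\mathbb S\to[0,1]$ with $P_0|h-\psi_{P_0}|<\eta$. By the definition of an oracle, $P|h-\psi_P|<\eta$ for all $P$ in a neighborhood of $P_0$.

Let $(\rho_j)$ be a locally finite, continuous partition of unity on $\mathcal P$ subordinate to these neighborhoods, with associated functions $h_j$. Then $f_P=\sum_j\rho_j(P)h_j$ satisfies the conditions of Lemma 7, and $P|f_P-\psi_P|\le\eta$. We obtain a regular $V$ with $P|V-\psi_P|\le3\eta$ for all $P$. By Markov's inequality, $\Delta(V)\le2\sqrt{3\eta}$. Theorem 5 gives pivots $U$ for which $\sup_PP|U-\psi_P|$ is arbitrarily small.

For general $Q$, apply this to the oracle $\phi\circ\psi_P$, with $\phi$ from Proposition 18, and put $\Psi=\phi^*\circ U$. Since $U$ is a pivot, $\Psi$ is regular and has law $Q$. For $r>0$, let $\ell(r)$ be the measure of the set of $u$ such that $\phi^*$ oscillates by more than $\varepsilon$ on $(u-r,u+r)$. Then
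$$P(d_{\mathbb T}(\Psi,\psi_P)>\varepsilon)\le P(|U-\phi(\psi_P)|\ge r)+\ell(r).$$
As $\ell(r)\to0$ for $r\to0$, it suffices to choose first $r$ and then $U$.

*(b) ⇒ (c) ⇒ (d).* The family $F_P(T)$ is an oracle, which gives (c). For (d), apply (c) with $\varepsilon/2$, take $U_n=U$ and use the portmanteau theorem.

*(d) ⇒ (c).* We use the compactness argument for epi-convergence. Fix a countable base of $\mathbb S$. Pass to a subsequence along which $\inf_OU_n\to i(O)$ and $\sup_OU_n\to s(O)$ for every base set $O$. Define
$$U^-(x)=\sup_{O\ni x}i(O),\qquad U^+(x)=\inf_{O\ni x}s(O).$$
These functions are lower and upper semicontinuous, respectively, and
$$U^-\le\liminf U_n\le\limsup U_n\le U^+.$$

Let $Y\sim P$, and let $O_k(Y)$ be the first base set of diameter at most $1/k$ that contains $Y$. Choose $x_{n,O}\in O$ with $U_n(x_{n,O})\le\inf_OU_n+1/n$, and put $Y_{n,k}=x_{n,O_k(Y)}$. For fixed $k$,
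$$\mathbb E\,U_n(Y_{n,k})\to\mathbb E\,i(O_k(Y))\le PU^-.$$
If $k_n\to\infty$ slowly enough, then $\limsup\mathbb E\,U_n(Y_{n,k_n})\le PU^-$, while $Y_{n,k_n}\to Y$. By (d), $PU^-\ge1/2$. In the same way, $PU^+\le1/2$.

It follows that $U^-=U^+$ almost surely under every $P$. At each point of equality, $U=U^-$ is continuous and $U_n\to U$. Now apply (d) to $Y_n=Y$. This shows that $U$ is a pivot and, by Fatou's lemma, that it satisfies the bound in (c).

*(c) ⇒ (a).* By Lemma 8, a bounded continuous $f$ is uniformly close to a test statistic $f'$. In turn, $f'$ is uniformly close to a finite linear combination of regular indicators $\mathbf 1_A$, with $A=\{f'>t\}$. It thus suffices to estimate $P(A)$.

By Lemma 8, there is a test statistic $T_0$ with $|T_0|\le1/4$. Then $T_\pm=T_0\pm\mathbf 1_A$ are test statistics, with distribution functions $F_P^\pm$. Distinguishing $x\in A$ and $x\notin A$ gives
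$$P(A)=\mathbf 1_A(x)-F_P^+(T_+(x))+F_P^-(T_-(x)).$$
By (c), the last two terms can be replaced by pivots, with an error that is uniformly small in probability.

*Singularity and (e).* Under (a), the estimators $\hat\theta_k$ from Section 5.2 converge $P$-almost surely to $\theta(P)$. Hence, distinct laws are singular. If $\mathcal P$ is compact, then $\pi=\theta^{-1}(\lim_k\hat\theta_k)$ is Borel on the Borel set where it is defined, and (e) follows.

Conversely, assume (e), and let $f:\mathbb S\to[0,1]$ be continuous. The laws $P\otimes\delta_{Pf}$ form a compact set and are concentrated on the graph of $x\mapsto\pi(x)f$. Proposition 17 yields (a). ∎

### 5.5 Proofs of the Results from Section 3

Let $\mathcal P$ be the family of all laws of $Y$ allowed by Assumption 10. Let $\mathcal R\supset\mathcal P$ consist of the laws of $Y+m$, where $m$ is continuous, $m(0)=0$, and the total variation of $m$ is at most $2L\sqrt\tau$.

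Fix an orthonormal basis $(b_i)$ of $\mathbb H$, and let $\Pi_i$ be the projection onto the closed span of $b_i,b_{i+1},\dots$. For $v\in\mathcal V=\{(b_i+b_j)/2:i,j\ge1\}$, put $\lambda_v(t)=\operatorname{Var}\langle v,G(t)\rangle$. We use the parameter
$$\theta=\big(\log\tau,(\lambda_v/\tau)_{v\in\mathcal V}\big)\in\mathbb R\times C[0,1]^{\mathcal V},$$
with the usual product metric.

**Proposition 19.** *The parameter $\theta$ is uniformly estimable over $\mathcal R$, and the law of $Y$ is a continuous function of $\theta$.*

**Proof.** *Coordinates.* For $f\in C[0,1]$ and $c>0$, the truncated variation is
$$\mathrm{TV}^c(f,t)=\sup_{0\le t_0<\dots<t_k\le t}\ \sum_i\big(|f(t_i)-f(t_{i-1})|-c\big)_+.$$
By uniform continuity, the number of positive summands is bounded in a neighborhood of any $(f,c)$. Hence, $(f,c)\mapsto\mathrm{TV}^c(f,\cdot)$ is continuous with values in $C[0,1]$. The functional commutes with continuous non-decreasing time changes. Adding a function to $f$ changes it by at most the total variation of that function. Łochowski and Miłoś (2013, Theorem 1) show that, almost surely,
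$$\sup_{s\le1}|c\,\mathrm{TV}^c(B,s)-s|\to0\qquad\text{as }c\to0.\tag{3}$$

For $x\ne0$, put $r(x)=\min\{1,\|x\|_\infty\}$ and
$$\hat\lambda_{v,\delta}(x)=\delta r(x)\,\mathrm{TV}^{\delta r(x)}(\langle v,x\rangle,\cdot).$$
Write $\langle v,G\rangle=\sqrt\tau B(\lambda_v/\tau)$ for a Brownian motion $B$, and note that $\lambda_v\le\tau$. For $x=Y+m$ and $D=\|x\|_\infty/\sqrt\tau$, we obtain
$$\frac{\|\hat\lambda_{v,\delta}-\lambda_v\|_\infty}{\tau}\le\sup_{c\le\delta D}\ \sup_{s\le1}|c\,\mathrm{TV}^c(B,s)-s|+\delta D\Big(2L+\frac{\|G(1)\|}{\sqrt\tau}\Big).$$
By Doob's inequality, $D$ is bounded in probability, uniformly over $\mathcal R$. By (3), the right-hand side vanishes in probability as $\delta\to0$, uniformly over $\mathcal R$.

*Trace.* Let $\eta\in(0,1)$. Choose $\delta_i$ such that the error in the last display, for $v=b_i$, exceeds $2^{-i}\eta$ with probability at most $2^{-i}\eta$. For $\kappa>0$, define
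$$\hat\tau(x)=\kappa r(x)^2+\sum_i\vartheta\Big(\frac{\|\Pi_ix\|_\infty}{\kappa\|x\|_\infty}-1\Big)\hat\lambda_{b_i,\delta_i}(x)(1).\tag{4}$$
Since $\|\Pi_ix\|_\infty$ decreases to zero, the sum is locally finite. Thus $\hat\tau$ is positive and continuous for $x\ne0$.

Let $\tau_i=\mathbb E\|\Pi_iG(1)\|^2$, and let $N$ be the largest index with $\tau_N\ge\eta\tau$. Choose $t_0$ with $\mathbb E\|\Pi_NG(t_0)\|^2=\tau_N/2$. Then $\zeta=\Pi_NY(t_0)$ is centered Gaussian, and
$$s:=\mathbb E\|\zeta\|^2=\big((1-t_0)^2+t_0^2\big)\tau_N/2\ge\eta\tau/4.$$
Diagonalizing its covariance gives, for every $a\in\mathbb H$ and $u>0$,
$$\mathbb P(\|\zeta+a\|^2\le us)\le\mathrm e\,\mathbb E\exp\Big(-\frac{\|\zeta+a\|^2}{us}\Big)\le\mathrm e\,(1+2/u)^{-1/2}.$$
We combine this with the bound on $D$. For some $\kappa$ depending only on $\eta$ and $L$, with probability at least $1-\eta$, the first $N$ weights in (4) equal one and $\kappa r(x)^2\le\eta\tau$.

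Since $\sum_{i\le N}\lambda_{b_i}(1)>(1-\eta)\tau$, it follows that $|\hat\tau/\tau-1|\le2\eta$ with probability at least $1-2\eta$. Together with the first step, this proves uniform estimability.

*Continuity.* Let $\theta_k\to\theta$, with corresponding processes $G_k$ and $G$. By polarization, all covariances of coordinates converge. Each coordinate is tight, being a Brownian motion run with uniformly convergent clocks. Since the traces converge, Doob's inequality gives $\limsup_k\mathbb E\|\Pi_iG_k\|_\infty^2\le4\tau_i$, which vanishes as $i\to\infty$. Hence $G_k\rightsquigarrow G$. ∎

**Proof of Theorem 11.** Assumption 3 holds by Remark 4. By Proposition 19 and Lemma 7, applied to the constant functions $f_\theta=Pf$, the family $\mathcal P$ is self-averaging.

The distribution function of $\|Y\|_\infty$ is positive and log-concave on $(0,\infty)$ (Borell, 1974), and $\mathbb P(Y=0)=0$. It is therefore continuous, and $\theta\mapsto p_P$ is continuous in the supremum norm. Let $\eta=\varepsilon/6$. Lemma 7 gives a map $V_1$, regular for $\mathcal R$, with $R(|V_1-p_P|>\eta)\le\eta$ for all $R\in\mathcal R$.

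By the proof of Proposition 19, we can choose an estimator (4) and a constant $A$ such that $A\hat\tau(x)\ge2\|x\|_\infty^2$ with probability at least $1-\eta$, under every $R\in\mathcal R$. Define $V(0)=1$ and
$$V(x)=\min\Big\{V_1(x),\ \vartheta\Big(\frac{A\hat\tau(x)}{\|x\|_\infty^2}-1\Big)\Big\},\qquad x\neq0.$$
Then $R(|V-p_P|>\eta)\le2\eta$, so that $\Delta(V)\le3\eta$. Theorem 5 yields a pivot $U$ with $|U-V|\le4\eta$, which proves part 1.

In part 2, $C_n\rightsquigarrow Y+m$ with $m(t)=\int_0^t\nu-t\int_0^1\nu$, and this limit has a law in $\mathcal R$. By the portmanteau theorem,
$$\limsup_{n\to\infty}\mathbb P(|V(C_n)-p_P(C_n)|\ge2\eta)\le2\eta .$$
The claim follows, since $|U-V|\le4\eta$ everywhere.

In part 3, $C_n=W_n+\sqrt n\,m_n$. Here $W_n\rightsquigarrow Y$, and the functions $m_n$ have uniformly bounded total variation and converge uniformly to some $m\ne0$. With probability tending to one, $r(C_n)=1$ and all weights in (4) beyond a fixed index vanish. Each remaining term is $O_{\mathbb P}(\sqrt n)$, because the truncated variation of a coordinate of $W_n$ at a fixed level is $O_{\mathbb P}(1)$.

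On the other hand, $\|C_n\|_\infty^2/n\to\|m\|_\infty^2>0$ in probability. Hence, with probability tending to one, $V(C_n)=0$ and $U(C_n)\le4\eta<\varepsilon$. ∎

**Proof of Corollary 13.** The laws in question form a subfamily of $\mathcal P$, which is again self-averaging. Since $M_Y=\int_0^\cdot\sigma^{-1}\mathrm dB-G(1)I$, the process $\psi_\sigma(Y)$ is a standard Brownian bridge.

Suppose that the laws belonging to $\sigma_k$ converge to the law belonging to $\sigma$. Then the variances $\frac14\int\sigma_k^2$ of $Y(1/2)$ converge. So $(\sigma_k)$ is bounded, bounded away from zero and uniformly Lipschitz. The law of $Y$ determines $\sigma$ through the quadratic variation, and hence $\sigma_k\to\sigma$ uniformly. By partial integration, $\psi_{\sigma_k}(x_k)\to\psi_\sigma(x)$ whenever $x_k\to x$. Thus $(\psi_\sigma)$ is an oracle.

Apply Theorem 6(b) with tolerance $\varepsilon^2\mathrm e^{-L}/2$. The first claim follows at once. Under the local alternatives, the Cameron–Martin theorem shows that the limit law has a density with respect to $P$ whose second moment is at most $\mathrm e^L$. In particular, $\Psi$ remains almost surely continuous. The second claim follows from the Cauchy–Schwarz inequality and the portmanteau theorem. ∎

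**Proof of Theorem 15.** The limit of $\sqrt n\,a_n^{-1}C_n$ is $Y+m$, where $m$ is $2L$-Lipschitz and vanishes at $0$ and $1$. Let $\mathbb S$ be the unit sphere of $L^2$, and let $\mathcal P$ now denote the laws of $Y/\|Y\|_2$. We verify Assumption 3, compactness and condition (e).

*Assumption 3.* We write $Y=Y'+\xi h$, where $\xi$ has a conditional density given $(Y',h)$, and $Y'$ and $h$ are almost surely linearly independent. In the Gaussian case, this is the decomposition of Remark 4.

In the stable case with $q<2$, let $\xi$ be the jump of $Z$ of largest modulus and $t_0$ its time. Put $h(t)=\sigma(t_0)(\mathbf 1\{t\ge t_0\}-t)$. Then $Y'$ is a function of the other jumps. Given these jumps and $t_0$, the law of $\xi$ is a normalized restriction of the Lévy measure. The paths $Y'$ and $h$ are linearly independent because they jump at different times.

The curve $u\mapsto(Y'+uh)/\|Y'+uh\|_2$ is smooth with non-zero derivative, which gives Assumption 3. The decomposition also shows that $\|Y+m\|_2$ has no atoms.

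*Compactness.* The parameters $(\sigma,m,H)$ and $(\sigma,m,q,\beta)$ range over compact sets, with the uniform topology for $\sigma$ and $m$. The law of $(Z,Z(1))$ in $L^2\times\mathbb R$ is continuous in its parameters. For fractional Brownian motion, this follows from Kolmogorov's criterion. For Lévy processes, convergence of the laws of $Z(1)$ implies convergence in $J_1$ (Jacod and Shiryaev, 2003, Corollary VII.3.6).

Further, $G(t)=\sigma(t)Z(t)-\int_0^tZ\sigma'$ shows that $Y$ is a continuous function of $(\sigma,Z,Z(1))$. Consequently, $\mathcal P$ is compact, and so is the set $\mathcal K$ of joint laws of
$$y=\frac{Y+m}{s}\qquad\text{and}\qquad p=1-F(s),\qquad\text{where }s=\|Y+m\|_2 .$$

*Identification.* By the Lusin–Souslin theorem, the càdlàg version of $y$ is a Borel function of $y\in L^2$. Almost surely, it is continuous exactly in the Gaussian case. We treat $q=2$ as $H=1/2$, with $\sigma$ multiplied by $\sqrt2$.

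In the Gaussian case, almost surely for all dyadic $t$,
$$2^{k(2H-1)}\sum_{j\le2^kt}\big(y(j2^{-k})-y((j-1)2^{-k})\big)^2\to\int_0^t(\sigma/s)^2 .$$
Indeed, the increments of $Y+m$ differ from $\sigma(j2^{-k})$ times those of $Z$ by $O(2^{-k})$, which is negligible since $H<1$. The correlations of the increments of $Z$ at lag $l$ are $O(l^{2H-2})$. So the variance of the normalized, weighted sum of their squares decays geometrically in $k$, and the Borel–Cantelli lemma applies.

In the stable case, the strong law for Poisson processes gives, for a known constant $c_q>0$,
$$u^q\,\#\{t'\le t:\pm(y(t')-y(t'-))>u\}\to c_q(1\pm\beta)\int_0^t(\sigma/s)^q\qquad\text{as }u\to0 .$$

In both cases, $\sigma/s$ and the law of $Z$ are Borel functions of $y$, and these functions do not depend on the parameters. Let $\Lambda(y)$ be the law of the bridge $Y$ constructed from the profile $\sigma/s$ and this law of $Z$. Its image under normalization is the null law in $\mathcal P$, which proves (e). Moreover, $p=\Lambda(y)\{x:\|x\|_2>1\}$. Hence, all laws in $\mathcal K$ are concentrated on the graph of one Borel function.

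*Conclusion.* Proposition 17 gives a continuous $V$ with $\mathbb E|V(y)-p|\le\eta$ for all parameters. Taking $m=0$ shows that $\Delta(V)\le2\sqrt\eta$. By Theorems 6 and 5, there is a pivot $U$ with $|U-V|\le3\sqrt\eta$. For small $\eta$, both claims follow from weak convergence and Markov's inequality. ∎

**Proof of Theorem 16.** Let $d_{\mathrm{BL}}(P,P')$ be the supremum of $|Pf-P'f|$ over all $1$-Lipschitz $f$ with values in $[0,1]$. Product spaces carry the sum metric. In the first two steps, $C$ depends only on $L$.

*The estimated law.* Consider the sum defining $\hat\sigma_N^2$ on one interval. With $G$ in place of $Y$, its mean is the average of $\sigma^2$ over the interval, and its variance is at most $2L^2/N$. The drift $-tG(1)$ changes it by at most $3L/N$ in $L^1$. Hence,
$$\mathbb E\sup_t\Big|\int_0^t(\hat\sigma_N^2(Y)-\sigma^2)\Big|\le CN^{-1/2}.$$
Running one Brownian motion with both clocks, and using its $1/3$-Hölder continuity, gives $\mathbb E\,d_{\mathrm{BL}}(K_N(Y),P)\le CN^{-1/6}$.

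Because of the truncation to $[L^{-1},L]$, the map $x\mapsto\hat\sigma_N(x)$ is $CN$-Lipschitz in the supremum norm. By Doob's inequality, $K_N$ is $CN$-Lipschitz for $d_{\mathrm{BL}}$.

*The tie-breaker.* Write $Y=\zeta h+Y'$, where $\zeta=Y(1/2)$ is independent of $Y'$ and $\|h\|_\infty\le C$. Let $\Upsilon$ be an independent uniform variable, and put $\tilde\zeta=(\lfloor N\zeta\rfloor+\Upsilon)/N$.

The density of $\zeta$ has total variation at most $C$. So the laws of $\zeta$ and $\tilde\zeta$ differ by at most $C/N$ in total variation. Further, $|\tilde\zeta-\zeta|\le1/N$, and $2\omega(N\tilde\zeta)=2\omega(\Upsilon)$ is uniform and independent of $Y$. Therefore, the laws of $(Y,\xi_N(Y))$ and $(Y,\Upsilon)$ are within $C/N$ in $d_{\mathrm{BL}}$.

*Induction.* Choose $\delta_0\le1/4$ so small that $\operatorname{Lip}(U_0)\le\delta_0^{-9}$ and the following holds for all $k\ge1$. Both bounds in $d_{\mathrm{BL}}$ above are at most $\delta_k$ for $N=N_k$, and $K_{N_k}$ and $\xi_{N_k}$ are $\delta_k^{-8}$-Lipschitz. We show that, for $k\ge1$,
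$$\operatorname{Lip}(U_k)\le\delta_k^{-9},\qquad\Delta(U_k)\le\delta_{k-1},\qquad\|U_k-U_{k-1}\|_\infty\le\Delta(U_{k-1})+\delta_{k-1}.\tag{5}$$

Write $\delta=\delta_{k-1}$. By induction, $U_{k-1}/\delta$ is $\delta^{-10}$-Lipschitz. Hence,
$$\operatorname{Lip}(U_k)\le\delta^{-10}+\delta_k^{-8}+\delta^{-10}\delta_k^{-8}\le\delta_k^{-9}.$$
The integrand in (1) lies between the indicators of $\{U_{k-1}(y)\le U_{k-1}(x)-\delta\}$ and $\{U_{k-1}(y)\le U_{k-1}(x)+\delta\}$. Since $K_{N_k}(x)\in\mathcal P_L$, the third bound in (5) follows.

For the second bound, let $W(x,u)$ be the right-hand side of (1) with $P$ in place of $K_{N_k}(x)$ and $u$ in place of $\xi_{N_k}(x)$. Then $W(Y,\Upsilon)$ is the probability integral transform of $U_{k-1}(Y)+\delta\Upsilon$, so it is uniform. The function $W$ is $\delta^{-10}$-Lipschitz, and
$$\mathbb E|U_k(Y)-W(Y,\xi_{N_k}(Y))|\le\delta^{-10}\delta_k=\delta^3.$$
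For every $\delta^{-1}$-Lipschitz $g$ with values in $[0,1]$, we obtain
$$|\mathbb E\,g(U_k(Y))-\mathbb E\,g(W(Y,\Upsilon))|\le\delta^2+\delta^{-11}\delta_k=2\delta^2.$$
Approximating indicators of half-lines from above and below gives $\Delta(U_k)\le\delta/2+2\delta^2\le\delta$. This proves (5).

*The limit.* By (5), $U_k$ converges uniformly to a continuous pivot $U$. It satisfies $\|U-U_k\|_\infty\le2\delta_{k-1}$ for $k\ge1$, and $\|U-U_0\|_\infty\le\Delta(U_0)+3\delta_0$. If $r=\|x-x'\|_\infty$ satisfies $\delta_{k+1}^{10}<r\le\delta_k^{10}$ for some $k\ge1$, then
$$|U(x)-U(x')|\le\delta_k+4\delta_{k-1}\le5\delta_{k+1}^{1/169}\le5r^{1/1690}.$$
Larger distances are covered by $0\le U\le1$. Finally, by Strassen's theorem, $C_n$ and $Y$ can be coupled such that $\mathbb P(\|C_n-Y\|_\infty>r_n)\le r_n$. Together with Hölder continuity, this gives the bound on the size. ∎
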